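# The Blind Diameter of Linear Mixture MDPs: Reaching a State Without Knowing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diameter $D$ of a Markov decision process (MDP) bounds the travel time between states for an agent that knows the transitions. We ask how long travel takes in a $d$-dimensional linear mixture MDP when the agent knows only a set of candidate parameters, each of diameter at most $D$. We call this time the *blind diameter* and study its worst case for $D\gtrsim\log^2 d$. For arbitrary sets it is $\Theta(d^2D\log D)$, provided $d$ is at most polynomial in $D$. For convex sets it is $\Theta(dD\log D)$, attained without any exploration. Neither rate hides a logarithm. For the set of all mixtures of $d$ given kernels it is $O(D^2\log d)$, which is tight up to a factor $\log D$ when $d\ge D^2$. As a consequence, the logarithmic factors in the minimax regret $\tilde O(d\sqrt{DT})$ cannot all be removed.

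## 1 INTRODUCTION

In average-reward reinforcement learning (RL), the agent follows a single trajectory and is never reset. Learning is possible only if mistakes can be undone. The usual way to ensure this is to bound the *diameter* $D$: each state can be reached from each other state in at most $D$ expected steps (Jaksch et al., 2010).

Wu, Zhou and Gu (2022) brought this assumption to *linear mixture MDPs*, whose transition kernel is linear in an unknown parameter $\theta^*\in\mathbb R^d$. Their algorithm UCRL2-VTR has regret $\tilde O(d\sqrt{DT}+D\sqrt{dT}+Dd^{7/4}T^{1/4})$, and they proved an $\Omega(d\sqrt{DT})$ lower bound.

However, the policies that certify a small diameter depend on $\theta^*$, so the learner cannot run them. This raises a basic question: *how far apart are two states for an agent that does not know $\theta^*$?* The best available upper bound, $\tilde O(d^2D)$, follows from the stochastic shortest path result of Di et al. (2023). The hard instance of Wu et al. gives no useful lower bound, because every policy moves between its two states in $O(D)$ expected steps.

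**Main contribution.** We show that the answer depends on the shape of the candidate set $\Theta$. The table omits only absolute constants, and its lower bounds assume $D\gtrsim\log^2d$.

| Candidate set | Lower bound | Upper bound |
|---|---|---|
| arbitrary | $d^2D\log D$ | $d^2D\log(dD)$ |
| convex | $dD\log D$ | $dD\log D$ |
| all mixtures of $d\ge D^2$ kernels | $D^2\log d/\log D$ | $D^2\log d$ |

These costs are paid only once: visiting $K$ targets in turn adds $O(DK)$ steps. The first row also implies that regret can remain linear for $\Omega(d^2D\log D)$ steps. At that horizon, this exceeds the lower bound of Wu et al. by a factor $\sqrt{\log D}$.

**Technical novelty.** Analyses based on confidence ellipsoids lose logarithms in both the confidence radius and the elliptical potential. We instead show that every attempt that is likely to fail shrinks a tempered likelihood by a fixed factor. For convex sets this follows from Grünbaum's inequality. For arbitrary sets we prove a decoupling inequality that survives truncation. For the lower bounds we build MDPs that quiz the agent about $\theta^*$ at finer and finer scales. A running score forgives the occasional errors of an informed agent but delays an uninformed one on a constant fraction of the questions.

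**Notation.** For distributions $p,q$, let $H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$. Then $H$ is a metric that dominates total variation, and $\sum_x\sqrt{p_xq_x}=1-H^2/2$. We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, and only $\tilde O$ hides logarithms.

## 2 RELATED WORK

**Linear mixture MDPs.** The model was developed by Modi et al. (2020) and Ayoub et al. (2020), among others. Chae et al. (2024) extended the bounds of Wu et al. from the diameter to the bias span. In episodic problems, the horizon enters normalized regret bounds only through logarithms (Zhou and Gu, 2022), and for tabular MDPs even these can be removed (Zhang et al., 2022). Goo and Hong (2026) gave nearly optimal Bayesian regret bounds for posterior sampling.

**Reaching states under uncertainty.** Tarbouriech et al. (2021) studied how to visit prescribed states in unknown tabular MDPs. Closest to our work are Min et al. (2022) and Di et al. (2023), who studied $K$ trips to one goal in linear mixture models. With unit costs, the latter obtain regret $\tilde O(dD\sqrt K+d^2D)$. The lower bound of the former matches the first term for large $K$. In robust control, uncertainty that decouples across state-action pairs can be handled without learning (Iyengar, 2005). Wang and Si (2026) relate coupled uncertainty to online RL under the long-run reward criterion.

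**Techniques.** Our succeed-or-learn argument follows Kearns and Singh (2002). Querying a centroid goes back to Levin (1965) and Newman (1965), and Paes Leme et al. (2022) used log-concave density updates in contextual search. We take tempered posteriors and Hellinger decoupling from Foster et al. (2021) and Agarwal and Zhang (2022). The trace-rank inequality is used as in Alon (2009) and Russo and Van Roy (2016), and the volume argument as in Blum and Kalai (1999). Li et al. (2019) used parameters with many scales to show that logarithms are necessary in linear contextual bandits.

## 3 PRELIMINARIES

The state and action spaces are finite, and $d,D\ge2$ are integers. Given features $\phi(s'|s,a)\in\mathbb R^d$, let $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. Let $\mathcal B$ be the convex set of $\theta$ for which $P_\theta$ is a transition kernel. We write $P_*=P_{\theta^*}$ and $[Pf](s,a)=\sum_{s'}P(s'|s,a)f(s')$.

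Let $\tau_g$ be the number of steps until state $g$ is reached. The diameter of $P_\theta$ is $\max_{s,g}\min_\pi\mathbb E^\pi_\theta[\tau_g\mid s_1=s]$.

**Definition 3.1.** A *$(d,D)$-family* is a feature map together with a nonempty compact set $\Theta\subseteq\mathcal B$, all of whose members have diameter at most $D$. Its *blind diameter* is
$$\max_{s,g}\ \inf_{A}\ \sup_{\theta\in\Theta}\ \mathbb E^A_\theta[\tau_g\mid s_1=s],$$
where $A$ ranges over randomized, history-dependent algorithms that know $\phi$, $\Theta$ and $D$.

The setting of Wu et al. corresponds to taking all $\theta\in\mathcal B$ with $\|\theta\|_2\le B$ and diameter at most $D$. We call a family *convex* if $\Theta$ is convex. We call it a *simplex family* if $P_\theta=\sum_i\theta_iP_i$ for kernels $P_1,\dots,P_d$ and $\Theta$ is the whole probability simplex.

Our upper bounds cover a more general task. In a *tour* with $K$ targets, each target is revealed when the previous one is reached. It may be any state other than the current one, and it may depend on the past.

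## 4 ALGORITHMS

Both algorithms work in episodes. An episode ends when the current target is reached or after $4D$ steps.

### 4.1 Navigation with a tempered posterior

**Algorithm 1.** Set $\gamma=2^{-21}/d$ (Option 1) or $\gamma=1/400$ (Option 2), and $\epsilon=\gamma/(4D)$. Let $p_1$ be uniform on $\tilde\Theta=(1-\epsilon)\Theta+\epsilon\,\mathrm{conv}\,\Theta$, with volume measured in the affine hull of $\Theta$. In episode $k$:

1. **Option 1 (sample):** draw $\theta_k\sim p_k$. **Option 2 (centroid, for convex $\Theta$):** let $\theta_k$ be the mean of $p_k$.
2. Run a deterministic $4D$-step policy that maximizes the probability of reaching the target under $P_{\theta_k}$.
3. Set $p_{k+1}(\theta)\propto p_k(\theta)\prod_tP_\theta(s_{t+1}|s_t,a_t)^{1/4}$, where $t$ ranges over the episode.

Convexity serves two purposes in Option 2. It makes $p_k$ log-concave, and it ensures that the centroid itself has diameter at most $D$.

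### 4.2 Navigation with exponential weights

For simplex families we apply exponentiated gradient (Kivinen and Warmuth, 1997) to a value target, in the spirit of Ayoub et al. (2020).

**Algorithm 2.** Let $\theta_1$ be uniform and $\eta=1/(16D^2)$. In episode $k$:

1. Compute the optimal expected hitting time $h$ of the target under $P_{\theta_k}$, and run a stationary policy that attains it.
2. With $w=h-h^2/(4D)$, set $G_{k,i}=\sum_t[(P_i-P_{\theta_k})w](s_t,a_t)$.
3. Set $\theta_{k+1,i}\propto\theta_{k,i}\exp(\eta G_{k,i})$.

Algorithm 2 solves one shortest path problem per episode. We make no efficiency claim for Algorithm 1.

## 5 MAIN RESULTS

The upper bounds hold for every $\theta^*\in\Theta$ and every tour. Taking $K=1$ bounds the blind diameter.

**Theorem 5.1.** In any $(d,D)$-family, Algorithm 1 with Option 1 completes the tour in expected time $O(DK+d^2D\log(dD))$.

**Theorem 5.2.** In any convex $(d,D)$-family, Algorithm 1 with Option 2 completes the tour in expected time $O(DK+dD\log D)$.

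**Remark.** Convexity does not help with regret. The convex hull of the hard family of Wu et al. is still a $(d,D)$-family, and it still forces regret $\Omega(d\sqrt{DT})$. In convex families, learning to travel therefore takes $\tilde O(dD)$ steps, whereas earning a nearly optimal reward can take $\Omega(d^2D)$.

**Theorem 5.3.** In any simplex $(d,D)$-family, Algorithm 2 completes the tour in expected time at most $4DK+64D^2\log d$.

**Remark.** It matters that *all* mixtures have small diameter. Suppose $\Theta$ contains only the vertices, and action $i$ reaches the target with probability $\theta_i/D$ and otherwise stays put. Under the uniform prior, $t$ steps succeed with probability at most $t/(dD)$, so the dependence on $d$ is linear.

**Theorem 5.4.** There are absolute constants $c,C$ such that the following holds for $D\ge C\log^2d$. In each case below there are a $(d,D)$-family, an initial state and a target $g$ such that every algorithm has $\Pr_\theta(\tau_g\ge cF)\ge1/2$ for some $\theta\in\Theta$.

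- (a) The family is convex and $F=dD\log D$.
- (b) The family is a simplex family and $F=D^2\log d/\log D$, provided $d\ge D^2$.
- (c) The family is unrestricted and $F=d^2D\log D$.

For $d=2$, the set in (a) is a line segment. Thus a single unknown real number can make the blind diameter an unbounded multiple of the diameter.

**Corollary 5.5.** For $D\ge C\log^2d$, $T\le cd^2D\log D$ and any algorithm, there is a linear mixture MDP of dimension $d$ and diameter at most $D$ on which the expected regret is at least $T/2$.

At the largest such $T$, the regret is $\Omega(d\sqrt{DT\log D})$. Hence no bound $f(d)\sqrt{DT}$ holds for all $D$ and $T$, whatever the function $f$. These instances satisfy the normalization of Wu et al. with $B=\sqrt d$.

## 6 CONCLUSION AND FUTURE WORK

We determined the worst-case blind diameter up to constants for convex families, and for arbitrary families when $d$ is at most polynomial in $D$. A factor $\log d/\log D$ remains open for arbitrary families of larger dimension, as does a factor $\log D$ for simplex families. Our lower bounds do not cover $D\ll\log^2d$. They also use very large state spaces, and it would be interesting to know how many states are needed.

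## A Proof of Theorems 5.1 and 5.2

Under either option, $\theta_k\in\tilde\Theta$. So $P_{\theta_k}\ge(1-\epsilon)P_{\theta'}$ entrywise for some $\theta'\in\Theta$. By Markov's inequality, some policy reaches the target within $4D$ steps with probability at least $3/4$ under $\theta'$. Therefore
$$\Pr\nolimits_{\theta_k}(\text{episode }k\text{ reaches its target})\ge\tfrac34(1-\epsilon)^{4D}\ge\tfrac12.\tag{1}$$

Let $q_k$ be the true probability of this event, given the history before $\theta_k$ is chosen. Define
$$L_k(\theta)=\prod_{t\in\text{episode }k}\frac{P_\theta(s_{t+1}|s_t,a_t)}{P_*(s_{t+1}|s_t,a_t)},\qquad\Lambda_k=\int L_k^{1/4}\,dp_k.$$

**Lemma A.1.** Given the same history, $\mathbb E\Lambda_k\le1-\gamma\mathbf 1\{q_k\le1/8\}$.

*Proof.* See Sections D.1 and D.2.

*Proof of Theorems 5.1 and 5.2.* Let $\bar k$ be the number of episodes, truncated at an arbitrary fixed integer. By the update rule,
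$$\prod_{k\le\bar k}\Lambda_k=\int\prod_{k\le\bar k}L_k^{1/4}\,dp_1.$$
The set $(1-\epsilon)\theta^*+\epsilon\,\mathrm{conv}\,\Theta$ has $p_1$-mass at least $\epsilon^d$, and $P_\theta\ge(1-\epsilon)P_*$ on it. The integral is thus at least $\epsilon^d(1-\epsilon)^{D\bar k}\ge\epsilon^de^{-\gamma\bar k/2}$. Using $\log x\le x-1$ and Lemma A.1,
$$\gamma\,\mathbb E\,\#\{k\le\bar k:q_k\le1/8\}\le d\log(1/\epsilon)+\tfrac\gamma2\,\mathbb E\bar k.$$

At most $K$ episodes reach a target, so $\mathbb E\sum_{k\le\bar k}q_k\le K$. Hence $\mathbb E\,\#\{k\le\bar k:q_k>1/8\}\le8K$. Together these give
$$\mathbb E\bar k\le16K+\frac{2d}\gamma\log\frac{4D}\gamma.$$
Remove the truncation by monotone convergence, multiply by $4D$, and substitute $\gamma$. ∎

## B Proof of Theorem 5.3

Fix an episode, and let $\sigma_t^2$ be the variance of $h$ under $P_{\theta_k}(\cdot|s_t,a_t)$. We have $0\le h\le D$ and $[P_{\theta_k}h](s_t,a_t)=h(s_t)-1$. Hence
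$$[P_{\theta_k}w](s_t,a_t)-w(s_t)=-1+\frac{2h(s_t)-1-\sigma_t^2}{4D}\le-\frac12-\frac{\sigma_t^2}{4D}.$$
Since $0\le w\le D$, telescoping gives $\mathbb E\sum_t([P_*w](s_t,a_t)-w(s_t))\ge-D$. Writing $n_k$ for the length of the episode, we obtain, conditionally on its past,
$$\mathbb E\langle\theta^*,G_k\rangle\ge\mathbb E\Big[\frac{n_k}2+\sum_t\frac{\sigma_t^2}{4D}\Big]-D.\tag{2}$$

Next, $\langle\theta_k,G_k\rangle=0$ and $|\eta G_{k,i}|\le1$. The function $w$ is a $1$-Lipschitz function of $h$. Cauchy–Schwarz and the law of total variance therefore give $\sum_i\theta_{k,i}G_{k,i}^2\le4D\sum_t\sigma_t^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathrm{KL}(\theta^*\|\theta_{k+1})-\mathrm{KL}(\theta^*\|\theta_k)=\log\sum_i\theta_{k,i}e^{\eta G_{k,i}}-\eta\langle\theta^*,G_k\rangle\le\eta\Big[\sum_t\frac{\sigma_t^2}{4D}-\langle\theta^*,G_k\rangle\Big].$$

Sum over $k\le\bar k$, truncated as in Appendix A. By (2) and $\mathrm{KL}(\theta^*\|\theta_1)\le\log d$,
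$$\mathbb E\Big[\tfrac12\sum_kn_k-D\bar k\Big]\le16D^2\log d.$$
All but at most $K$ episodes have length $4D$, so $D\bar k\le\frac14\sum_kn_k+DK$. Substituting and removing the truncation proves the theorem. ∎

## C Proof of Theorem 5.4

### C.1 Construction of Hard-to-navigate MDPs

A *quiz* consists of $N$ questions. In each question, the agent picks an answer from a finite set, and then at most $n$ *trials* are performed. A trial has finitely many outcomes. Their probabilities are linear functions of $\theta$, selected according to the transcript so far. The transcript then determines whether the answer is accepted. In all our quizzes, the constant $1$ is also a linear function on $\Theta$.

For an integer $\ell$, consider two properties.

- **Completeness.** For every $\theta\in\Theta$ and every transcript of earlier questions, some answer is accepted with probability at least $0.9$.
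- **Soundness.** There is a prior on $\Theta$ with the following property. For every deterministic agent there is a filtration $(\mathcal G_k)$, where $\mathcal G_k$ determines the transcript through the $k$-th answer, such that
$$\Pr\big(U\le\min\{N,\ell\}/20\big)\ge3/4.$$
Here $U$ counts the *easy* questions, meaning those $k$ with $\Pr(\text{answer }k\text{ is accepted}\mid\mathcal G_k)>1/5$.

We turn a quiz into an MDP as follows.

- The state records the transcript and a waiting counter, and there is one further state $g$. Each answer and each trial takes one step.
- A *score* starts at $0$. It rises by one on acceptance and falls by one on rejection.
- A rejection at score $0$ leaves the score at $0$ and incurs a *fine*: a forced wait of $\lceil D/4\rceil$ steps.
- The agent enters $g$ when the score reaches $\ell$, or when all questions and fines are over.
- At $g$ there is an action leading to each state, including $g$ itself.

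Actions that do not apply in a state act as a fixed default. The result is a linear mixture MDP.

**Lemma C.1.** Suppose a quiz is complete and sound, $N\ge25$, $\ell\ge2\log_2(8N)$ and $8(n+1)\ell\le D$. Then its MDPs form a $(d,D)$-family. From the empty transcript, every algorithm has $\Pr_\theta(\tau_g\ge ND/40)\ge1/2$ for some $\theta\in\Theta$.

*Proof.* See Section D.3.

**Tosses.** In parts (a) and (c), $\theta=(1,x)$ with $\|x\|_\infty\le1$, and every trial is a *toss along* a vector $a$ with $\|a\|_1\le1$. Its outcome lies in $\{\pm1\}$ and has mean $\langle a,x\rangle$. The features are $(1,\pm a)/2$ for tosses and $(1,0)$ for deterministic moves. Thus $\|\theta\|_2\le\sqrt d$, and $\|\sum_{s'}\phi(s'|\cdot,\cdot)f(s')\|_2\le1$ for every $[0,1]$-valued $f$.

In both parts, $R$ is a large absolute integer, and we set
$$J=\Big\lfloor\frac{\log D}{6\log R}\Big\rfloor,\qquad\ell=\lceil\sqrt D\rceil.$$
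We will have $J\le N\le d^2J$ and $n\le161R^{2J}\le161D^{1/3}$. The numerical conditions of Lemma C.1 then hold for $D\ge C\log^2d$ with $C$ large.

**Prediction questions.** In parts (a) and (b), a question repeats one trial $n'$ times. Suppose the trial has $o$ outcomes and law $\mu_\theta$, and let $\hat\mu$ be the empirical law. An answer is a distribution $\nu$, and it is accepted if
$$H(\hat\mu,\nu)\le\varrho:=\sqrt{10(o-1)/n'}.$$
Only finitely many acceptance sets arise, so finitely many answers suffice.

We have $\mathbb EH^2(\hat\mu,\mu_\theta)\le\mathbb E\chi^2(\hat\mu\|\mu_\theta)\le(o-1)/n'$. By Markov's inequality, the answer $\mu_\theta$ gives completeness. Let $\mathcal G_k$ be generated by the transcript through the $k$-th answer. By the triangle inequality,
$$\Pr(\text{accept}\mid\mathcal G_k)\le0.1+\Pr\big(H(\nu,\mu_\theta)\le2\varrho\mid\mathcal G_k\big).\tag{3}$$

### C.2 Proof of Part (a)

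Take the uniform prior on $x\in[-1,1]^{d-1}$. For $j=1,\dots,J$ in turn, and for each $i\le d-1$, ask a prediction question with $R^{2j}$ tosses along the $i$-th coordinate vector. Then $N=(d-1)J$.

Before question $(j,i)$, coordinate $i$ has been tossed $t$ times, where $t+1\le2R^{2j-2}$. Suppose $y$ of those outcomes were $+1$. The posterior density of $\beta=(1+x_i)/2$ is
$$(t+1)\binom ty\beta^y(1-\beta)^{t-y}\le C\sqrt{\frac{t+1}{\beta(1-\beta)}},$$
by the standard bound $C/\sqrt{(t+1)\beta(1-\beta)}$ on binomial point probabilities.

Write $\beta=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$. The density of $\alpha$ is at most $2C\sqrt{t+1}$. The Hellinger distance between two coins is $2\sin(|\alpha-\alpha'|/2)\ge|\alpha-\alpha'|/2$. So the last event in (3) confines $\alpha$ to an interval of length $8\varrho=8\sqrt{10}R^{-j}$.

That interval has probability $O(1/R)$, which is at most $0.1$ for large $R$. Hence no question is easy, and Lemma C.1 applies. ∎

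### C.3 Proof of Part (b)

Let $\ell=\lceil2\log_2(8D^2)\rceil$, $m=\lfloor D/(10^4\ell)\rfloor$ and $b=\lfloor\frac12\log_{10}d\rfloor$. Since $d\ge D^2$, we have $m10^b\le d$. Label the base kernels by the pairs $(i,y)$, where $i\le m$ and $y$ is a string of $b$ decimal digits, repeating labels if necessary.

For each $i\le m$ and $j\le b$, ask a prediction question with $n=1000m$ repetitions of the following trial. Under base kernel $(i',y)$, the outcome is $y_j$ if $i'=i$ and a blank otherwise. There are $11$ outcomes, so $\varrho^2=1/(10m)$.

The prior draws independent uniform strings $y^1,\dots,y^m$ and puts weight $1/m$ on each label $(i,y^i)$. The digit $y^i_j$ is independent of the transcript before question $(i,j)$. Its ten values give laws at pairwise Hellinger distance $\sqrt{2/m}>4\varrho$. At most one of them is within $2\varrho$ of the answer, so (3) shows that no question is easy.

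Finally, $N=mb$ is of order $D\log d/\log D$. For $C$ large, $25\le N\le D^2$ and $8(n+1)\ell\le D$. Lemma C.1 applies. ∎

### C.4 Proof of Part (c)

Let $m=\lfloor(d-1)/2\rfloor$. If $m$ is below an absolute constant, part (a) suffices, so assume $m$ is large.

**Parameters.** Put $r_j=R^{-j}$. For $v_1,\dots,v_J\in\{\pm1\}^m$, let $x$ consist of the two blocks
$$\sum_{j\text{ odd}}r_jv_j\qquad\text{and}\qquad\sum_{j\text{ even}}r_jv_j,$$
padded with a zero if needed. The set $\Theta$ consists of all resulting parameters, and the prior is uniform.

Write $x^{(j)}$ for the block containing $v_j$, and $u_j$ for the sum of its terms with index below $j$. Then
$$\|x^{(j)}-u_j-r_jv_j\|_\infty\le r_j/20.\tag{4}$$
Let $\mathcal K_j$ be the set of possible values of a coordinate of $u_j$. Distinct points of $\mathcal K_j$ are at least $r_{j-2}=R^2r_j$ apart.

**The quiz.** There are $J$ phases of $M=\lfloor m^2/R^2\rfloor\ge m$ questions each, so $N=JM$ is of order $d^2\log D$. Phase $j$ uses a center $z\in\mathcal K_j^m$.

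For $j\le2$, the center is $0$. For $j\ge3$, it comes from a *survey* held during phase $j-1$. For each $i\le m$, we append to the $i$-th question of that phase $r_{j-1}^{-2}$ tosses along coordinate $i$ of $x^{(j)}$. Then $z_i$ is a point of $\mathcal K_j$ nearest to their average. Thus one block is surveyed while the other is examined.

An answer in phase $j$ is a vector $\sigma\in\{\pm1\}^m$. The quiz makes $160r_j^{-2}$ tosses of $x^{(j)}$ along $\sigma/m$. It accepts if their average is at least $\langle\sigma,z\rangle/m+r_j/2$. Define the margin
$$\Delta=\frac{\langle\sigma,x^{(j)}-z\rangle}{mr_j}.$$
By Chebyshev's inequality, the acceptance probability is at least $0.9$ if $\Delta\ge3/4$, and at most $0.1$ if $\Delta\le1/4$.

**Completeness.** By (4) and the separation of $\mathcal K_j$, every $z\in\mathcal K_j^m$ satisfies $|x^{(j)}_i-z_i|\ge0.95r_j$ for all $i$. So $\sigma=\mathrm{sign}(x^{(j)}-z)$ has $\Delta\ge0.95$.

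**Soundness.** Let $\mathcal G_k$ be generated by $\theta$ and the transcript through the $k$-th answer. Put $\zeta_i=|z_i-u_{j,i}|/r_j$. Call phase $j$ *good* if

1. $\frac1m\sum_i\zeta_i\le1/10$, and
2. every answer in the phase has $\langle\sigma,v_j\rangle\le m/10$.

By (4), every answer in a good phase has $\Delta\le1/4$, so a good phase has no easy question. We show that each condition fails with probability $O(1/m)$.

*Condition 1.* Only $j\ge3$ needs an argument. Condition on $\theta$, and let $\xi_i$ be the error of the $i$-th survey average. It is an average of $r_{j-1}^{-2}$ independent bounded centered variables, so $\mathbb E\xi_i^4=O(R^4r_j^4)$.

The choice of $z_i$ and (4) give $r_j\zeta_i\le2|\xi_i|+2.1r_j$. Also, $\zeta_i$ is either $0$ or at least $R^2$. Hence $r_j\zeta_i\le4|\xi_i|$ and $\mathbb E\zeta_i^4=O(R^4)$, with a constant independent of $R$. It follows that
$$\mathbb E\zeta_i\le R^{-6}\,\mathbb E\zeta_i^4\le\tfrac1{20},\qquad\mathbb E\zeta_i^2\le R^{-4}\,\mathbb E\zeta_i^4=O(1).$$
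The $\zeta_i$ are independent, so Chebyshev's inequality gives the claim.

*Condition 2.* Fix all $v_l$ with $l\ne j$, and consider the transcript $\omega$ through phase $j$. Only the tosses of block $x^{(j)}$ depend on $v_j$. Their directions $a_t$ satisfy
$$\sum_t\|a_t\|_2^2\le\sum_{l\le j}\Big(\frac{160M}{m\,r_l^2}+\frac m{r_{l-1}^2}\Big)\le\frac{322m}{R^2r_j^2}.$$
Let $v_j$ range over $[-1,1]^m$. All toss means lie in $[-1/2,1/2]$. The negative log-probability of outcome $t$ is therefore convex in $v_j$, with gradient norm at most $2r_j\|a_t\|_2$.

We use the guarantee for projected online gradient descent (Zinkevich, 2003). Suppose convex losses on $[-1,1]^m$ have squared gradient norms summing to at most a known number $V$. Started at $0$ with step size $\sqrt{m/V}$, the method has regret at most $\sqrt{mV}$ on every sequence. Here this is at most $36m/R$.

The predictions of the method define a distribution $Q$ on transcripts that does not depend on $v_j$. The regret bound says that
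$$\Pr(\omega\mid v_j)\le e^{36m/R}Q(\omega)\qquad\text{for all }\omega\text{ and }v_j.$$
For fixed $\omega$ and uniform $v_j$, Hoeffding's inequality shows that Condition 2 fails with probability at most $Me^{-m/200}$. Its true failure probability is therefore at most $m^2e^{36m/R-m/200}$. This is $O(1/m)$ when $R\ge14400$.

*Conclusion.* Each phase is bad with probability at most $C_1/m$, for an absolute constant $C_1$. We may assume $m\ge80C_1$.

- If $m\ge4C_1J$, then all phases are good with probability at least $3/4$, in which case $U=0$.
- Otherwise $N\le16C_1^2J^3\le\ell$ for $D$ large, and $\mathbb EU\le N/80$. Markov's inequality gives $\Pr(U\le N/20)\ge3/4$.

In both cases the quiz is sound, and Lemma C.1 applies. ∎

*Proof of Corollary 5.5.* In the family of part (c), give reward $1$ to the action that stays at $g$ and reward $0$ to everything else. The optimal average reward is $1$. On the event $\tau_g\ge T$ the regret is $T$, and it is never negative. ∎

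## D Proof of Supporting Lemmas

In Sections D.1 and D.2 we condition on the past and drop the index $k$ from $p,q,L,\Lambda$. For each fixed $\theta$ we have $\mathbb EL(\theta)\le1$, so $\mathbb E\Lambda\le1$ by Jensen's inequality. It remains to treat the case $q\le1/8$.

### D.1 Proof of Lemma A.1 for Option 2

Grünbaum's inequality for log-concave densities states that every closed half-space containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007).

Both $p$ and $L$ are log-concave on $\tilde\Theta=\Theta$. The set $\{\theta:L(\theta)>L(\theta_k)\}$ is convex and omits the mean $\theta_k$. Separating it from $\theta_k$ by a hyperplane shows that $L(\theta)\le L(\theta_k)$ with $p$-probability at least $1/e$. Therefore
$$\int(1-\sqrt L)^2\,dp\ge\frac1e\Big(1-\sqrt{L(\theta_k)}\Big)_+^2\ge\frac1{4e}\big(1-L(\theta_k)\big)_+^2.$$

Let $E$ be the event that the target is missed. By (1),
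$$\mathbb E(1-L(\theta_k))_+\ge\mathbb E[\mathbf 1_E(1-L(\theta_k))]\ge\tfrac78-\tfrac12=\tfrac38.$$
Since $2\sqrt L=1+L-(1-\sqrt L)^2$, Jensen's inequality gives
$$(\mathbb E\Lambda)^2\le\mathbb E\int\sqrt L\,dp\le1-\frac9{512e}.$$
Thus $\mathbb E\Lambda\le1-1/400$. ∎

### D.2 Proof of Lemma A.1 for Option 1

We first prove the truncated decoupling inequality.

**Lemma D.1.** Let $(u,x)$ be a random pair of vectors in $\mathbb R^d$ with $\Pr(\langle u,x\rangle=1)\ge1/8$. Let $x'$ be a copy of $x$ independent of $(u,x)$. Then
$$\mathbb E\min\{1,\langle u,x'\rangle^2\}\ge\frac1{512d}.$$

*Proof.* Take $32d$ independent copies $(u_i,x_i)$ and set $A_{ij}=\langle u_i,x_j\rangle$. Let $I$ be the set of indices $i$ with $A_{ii}=1$ and $\sum_{j\ne i}\min\{1,A_{ij}^2\}<1$. In these rows the truncation has no effect.

The principal submatrix on $I$ thus has trace $|I|$, squared Frobenius norm at most $2|I|$, and rank at most $d$. The inequality $\mathrm{tr}^2\le\mathrm{rank}\cdot\|\cdot\|_F^2$ gives $|I|\le2d$. By symmetry, $\Pr(1\in I)\le1/16$. Hence $\sum_{j\ne1}\min\{1,A_{1j}^2\}\ge1$ with probability at least $1/16$. Taking the expectation of this sum proves the claim. ∎

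Now define
$$\delta_t(\theta)=H^2\big(P_\theta(\cdot|s_t,a_t),P_*(\cdot|s_t,a_t)\big),\qquad S(\theta)=\sum_t\delta_t(\theta),$$
where the sum is over the episode. Let $\theta'\sim p$ be independent of $\theta_k$ and of the trajectory.

**Step 1: distance shrinks the likelihood.** Each factor $\sqrt{P_{\theta'}/P_*}\,e^{\delta_t(\theta')/2}$ has conditional mean $(1-\delta_t/2)e^{\delta_t/2}\le1$. So $\mathbb E[\sqrt{L(\theta')}e^{S(\theta')/2}]\le1$. By Cauchy–Schwarz and $e^{-y/2}\le1-\frac13\min\{1,y\}$ for $y\ge0$,
$$\mathbb E\Lambda\le\big(\mathbb Ee^{-S(\theta')/2}\big)^{1/2}\le1-\tfrac16\,\mathbb E\min\{1,S(\theta')\}.\tag{5}$$

**Step 2: the sampled model is far from the truth.** Fix $\theta_k$. Stop the episode just before any transition that would take $\sum_t\delta_t(\theta_k)$ above $1/16$. This is a stopping rule, because $\delta_t$ is determined before the transition occurs.

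On the stopped trajectory, $\sqrt{L(\theta_k)}/\prod_t(1-\delta_t/2)$ has mean one, and its denominator is at least $31/32$. So the stopped laws under $\theta_k$ and $\theta^*$ satisfy $H^2\le1/16$, and their total variation distance is at most $1/4$.

The event that the target is missed and $S(\theta_k)\le1/16$ is determined by the stopped trajectory. By (1), its true probability is at most $1/2+1/4$. Averaging over $\theta_k$,
$$\Pr\big(S(\theta_k)>1/16\big)\ge1-q-\tfrac34\ge\tfrac18.$$

**Step 3: a linear witness.** Suppose $S(\theta_k)>1/16$. In the following display, all kernels are evaluated at $(s'|s_t,a_t)$, and $0/0=0$. Define
$$\psi_{t,s'}=\frac{P_{\theta_k}-P_*}{P_{\theta_k}+P_*},\qquad\Psi=\sum_{t,s'}\frac{(P_{\theta_k}-P_*)^2}{P_{\theta_k}+P_*},\qquad u=\frac1\Psi\sum_{t,s'}\psi_{t,s'}\,\phi(s'|s_t,a_t).$$
Then $\langle u,\theta_k-\theta^*\rangle=1$ and $\Psi\ge S(\theta_k)>1/16$. Also $|\psi|\le1$ and $\sum\psi^2P_*\le\Psi$.

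For any $\theta\in\mathcal B$, write
$$P_\theta-P_*=(\sqrt{P_\theta}-\sqrt{P_*})^2+2\sqrt{P_*}(\sqrt{P_\theta}-\sqrt{P_*}).$$
Cauchy–Schwarz then gives
$$|\langle u,\theta-\theta^*\rangle|\le\frac{S(\theta)+2\sqrt{\Psi S(\theta)}}\Psi\le16S(\theta)+8\sqrt{S(\theta)}.$$
Hence $\min\{1,\langle u,\theta-\theta^*\rangle^2\}\le576\min\{1,S(\theta)\}$. When $S(\theta_k)\le1/16$, set $u=0$, so that this inequality still holds.

By Step 2, Lemma D.1 applies to the pair $(u,\theta_k-\theta^*)$. Together with (5), it yields
$$\mathbb E\Lambda\le1-\frac1{6\cdot576\cdot512\,d}\le1-\frac{2^{-21}}d.\qquad∎$$

### D.3 Proof of Lemma C.1

Let $Y_k=1$ if answer $k$ is accepted and $Y_k=-1$ otherwise.

**Diameter.** Fix $\theta\in\Theta$ and use the answers given by completeness. This policy is stationary, since the state contains the transcript. From any state other than $g$, the current question ends after at most $n+1$ steps and one fine.

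From then on, the score has drift at least $0.8$ per question, so at most $5\ell/4$ further questions are asked in expectation. Incurring $j$ further fines requires a partial sum of the subsequent $Y_k$ to reach $-j$. Since $9^{-\sum Y_k}$ is a supermartingale, this has probability at most $9^{-j}$. The expected number of further fines is thus at most $1/8$.

One more step leads from $g$ to any state. The diameter is therefore at most
$$(n+1)\big(1+\tfrac54\ell\big)+\tfrac98\lceil D/4\rceil+1\le D.$$

**Hitting time.** Draw $\theta$ from the prior and fix the algorithm's random seed. The algorithm is then a deterministic quiz agent. If it reaches $g$ early, we complete its quiz with arbitrary answers.

Let $X_k=-1$ on easy questions and $X_k=Y_k$ otherwise. Then $\mathbb E[2^{X_k}\mid\mathcal G_k]\le4/5$. The maximal inequality for nonnegative supermartingales, applied from each starting index, gives
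$$\Pr\Big(\max_{i<k}\sum_{i<l\le k}X_l\ge\ell/2\Big)\le N2^{-\ell/2}\le\tfrac18.$$
Markov's inequality and $N\ge25$ give
$$\Pr\Big(\sum_{k\le N}X_k\ge-N/5\Big)\le\big(\tfrac45\cdot2^{1/5}\big)^N\le\tfrac18.$$

So with probability at least $1/2$, neither event occurs and $U\le\min\{N,\ell\}/20$. Work on this event. The score after question $k$ equals $\max_{0\le i\le k}\sum_{i<l\le k}Y_l$, which is less than $\ell/2+2U<\ell$. Hence the agent does not reach $g$ early.

Moreover, $\sum_kY_k\le-N/5+2U\le-N/10$. The final score is nonnegative and equals $\sum_kY_k$ plus the number of fines. There are therefore at least $N/10$ fines, and $\tau_g\ge ND/40$.

Averaging over the seed and choosing a worst $\theta$ completes the proof. ∎
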